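# Limits of Pseudoprevalence: Linear Independence, Stability, & Multiclass Diagnostics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patrone, Binder, Forconi, Moormann, and Kearsley showed that the error of a binary classifier is an affine function of its error on two impure populations, once these are weighted by a suitable *pseudoprevalence*. They anticipated a multiclass extension whose main obstacle would be the conditioning of the prevalence matrix $\mathcal A$. We determine how far such an extension can go. To every invertible $m\times m$ prevalence matrix and every positive test prevalence $q$ we attach a combinatorial index $\kappa\in\{1,\dots,m-1\}$. Knowing the optimal impure error to accuracy $\epsilon$ at every pseudoprevalence determines the optimal pure error to order $\epsilon^{1/\kappa}$, and no better. This is exact up to constants when $\mathcal A$ has positive entries. In general it holds up to a factor $\log^{1/\kappa}(1/\epsilon)$, which is attained in examples with one pure population. The generic index is $m-1$, even arbitrarily close to the identity matrix. We classify the pairs $(\mathcal A,q)$ of index one. For all other pairs, a complete family of $\epsilon$-optimal impure classifiers guarantees a pure excess error of exact order $\sqrt\epsilon$.

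## 1. Appeal to the Reader

Diagnostic tests must often be assessed without a gold standard. The available populations are then *impure*: each contains several classes, and individual samples are unlabeled. For two classes, Ref. [1] offers a simple remedy. One classifies the populations as though they were the classes, and compensates by changing their weights.

This manuscript concerns the same remedy for three or more classes, such as naive, infected, and vaccinated individuals. Our thesis is that its stability is governed by the number of populations needed to express each decision boundary. We use the language of diagnostics, but the proofs need only linear algebra, calculus, and elementary probability.

## 2. Introduction: Motivation and Key Questions

Let $\mathbf P=(P_1,\dots,P_m)^{\rm T}$ list the probability density functions (PDFs) of a measurement conditioned on each class. Following Ref. [1], the impure populations $\mathbf Q=\mathcal A\mathbf P$ are *linearly independent* if the right stochastic matrix $\mathcal A$ is invertible.

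When $m=2$, each test prevalence has a pseudoprevalence at which the impure error of every classifier is an increasing affine function of its pure error [1]. An inaccuracy $\epsilon$ in the impure problem therefore costs $\mathcal O(\epsilon)$ in the pure problem. The authors of Ref. [1] expect their ideas to extend to general $m$, and suggest nearly orthogonal populations as a safeguard against ill-conditioning. This raises two questions.

- **Q.I** If the optimal impure error is known to within $\epsilon$ at every pseudoprevalence, how well is the optimal pure error known?
- **Q.II** If an $\epsilon$-optimal impure classifier is given at every pseudoprevalence, how good a pure classifier can be assembled?

For $\epsilon=0$ nothing is lost, by known results reviewed in Sec. 5.1. Theorem 4.4, our main result, gives the sharp exponent in Q.I for every $\mathcal A$ and every positive test prevalence. Theorem 4.12 answers Q.II. Both lower bounds hold with $\mathcal A$ known and with the partially disjoint supports assumed in Ref. [1].

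The idea is that a weighted maximum responds to a joint perturbation of several coordinates only where those coordinates are nearly tied. Such ties occur along a line. A pure decision boundary can have much higher dimension, and a perturbation spread over it is almost invisible at every pseudoprevalence.

Section 3 fixes the setting, Section 4 states and proves the results, and Section 5 discusses earlier work and open questions.

## 3. Mathematical Setting

### 3.1 Notation

- We write $[m]=\{1,\dots,m\}$, and $\Sigma$ for the probability simplex in $\mathbb R^m$.
- The vectors $e_j$ form the standard basis, $\mathbf 1_V=\sum_{j\in V}e_j$, and $\mathbf 1=\mathbf 1_{[m]}$.
- For a vector, $|x|$ is the $\ell^1$ norm and $x_T=(x_j)_{j\in T}$. The symbol $\mathbb I$ denotes an indicator.
- Mixed derivatives and signed mixed differences are
$$\partial_T=\prod_{j\in T}\partial_j,\qquad \Delta_T^hf(z)=\sum_{V\subset T}(-1)^{|V|+1}f(z+h\mathbf 1_V).$$
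The operator $\Delta_T^h$ annihilates functions that ignore a coordinate in $T$. It also annihilates affine functions when $|T|\ge2$.
- Positive constants $c,C$, and those implied by $\asymp$ and $\mathcal O$, depend only on $\mathcal A$ and $q$. We always take $\epsilon$ and $h$ sufficiently small.

### 3.2 Key Assumption

The matrix $\mathcal A$ is known, right stochastic, and invertible. The test prevalence $q\in\Sigma$ has positive entries.

### 3.3 Background Theory

**Definition 3.1 (Assays and Errors).** An **assay** is a vector $\mathbf P$ of $m$ PDFs on a Euclidean measurement space $\Gamma$. A **classifier** is a measurable partition $U=\{D_1,\dots,D_m\}$ of $\Gamma$. Its error and the optimal error are
$$\mathcal E(U;\mathbf P,q)=1-\sum_iq_i\int_{D_i}P_i,\qquad \mathcal E^\star(\mathbf P,q)=1-\int\max_iq_iP_i .$$
The **impure errors** at **pseudoprevalence** $\delta\in\Sigma$ are $\mathcal E(U;\mathbf Q,\delta)$ and $\mathcal E^\star(\mathbf Q,\delta)$, where $\mathbf Q=\mathcal A\mathbf P$. The difference $\mathcal E-\mathcal E^\star$ is the **excess error**.

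**Definition 3.2 (Modulus of Stability).** Let
$$\omega(\epsilon)=\sup\Big\{|\mathcal E^\star(\mathbf P,q)-\mathcal E^\star(\mathbf P',q)|\ :\ \sup_{\delta\in\Sigma}|\mathcal E^\star(\mathbf Q,\delta)-\mathcal E^\star(\mathbf Q',\delta)|\le\epsilon\Big\},$$
where $\mathbf P,\mathbf P'$ range over all assays and $\mathbf Q'=\mathcal A\mathbf P'$.

This modulus answers Q.I. Any method given the optimal impure errors to within $\epsilon$ has worst-case error at least $\omega(2\epsilon)/2$. Choosing any assay consistent with those values has error at most $\omega(2\epsilon)$.

To express both problems in terms of $\mathbf Q$, set
$$M={\rm diag}(q)\,\mathcal A^{-1},\qquad \phi(x)=\max_i(Mx)_i,\qquad g_\delta(x)=\max_j\delta_jx_j .$$
Then $\mathcal E^\star(\mathbf P,q)=1-\int\phi(\mathbf Q)$ and $\mathcal E^\star(\mathbf Q,\delta)=1-\int g_\delta(\mathbf Q)$.

For $x\ge0$ we have $g_\delta(x)=\int_0^\infty\big(1-\prod_j\mathbb I[\delta_jx_j\le t]\big)dt$. Hence, for $z\ge 0$ and $T\neq\emptyset$,
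$$\Delta_T^hg_\delta(z)=\int_0^\infty\prod_{j\in T}\mathbb I\big[\delta_jz_j\le t<\delta_j(z_j+h)\big]\prod_{j\notin T}\mathbb I[\delta_jz_j\le t]\,dt. \tag{3.1}$$

The next lemma turns random vectors into assays.

**Lemma 3.3 (Realization).** *Let $X,X'$ be random vectors with equal means and $MX,MX'\in[0,4]^m$. Put $\gamma=\min_iq_i/8$. There are assays $\mathbf P,\mathbf P'$ such that*
$$\int f(\mathbf Q)-\int f(\mathbf Q')=\gamma\,\big[\mathbb Ef(X)-\mathbb Ef(X')\big]$$
*for every locally bounded Borel function $f$ that is positively homogeneous of degree one. In both assays, each class has mass at least $1/2$ on a set where the other PDFs vanish.*

*Proof.* Realize $(X,X')$ as a Borel function on $[0,1]$ with Lebesgue measure. On that interval put $\mathbf P(r)=\gamma\mathcal A^{-1}X(r)$, whose entries lie in $[0,1/2]$. On $(i,i+1]$ put $\mathbf P=\big(1-\gamma(\mathcal A^{-1}\mathbb EX)_i\big)e_i$, for $i\in[m]$. Define $\mathbf P'$ likewise. The assays agree outside $[0,1]$, which gives the identity. ∎

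## 4. Impure Training Data with Several Classes

### 4.1 The Mixing Index

**Definition 4.1 (Mixing Index).** For a nonempty set of classes $S\subset[m]$, let
$$\mathcal N(S)=\{j\in[m]:\text{ the entries }M_{ij},\ i\in S,\text{ are not all equal}\}.$$
The **mixing index** is
$$\kappa=\kappa(\mathcal A,q)=\max_{|S|\ge2}\big(|\mathcal N(S)|-|S|+1\big). \tag{4.1}$$

Thus $\mathcal N(S)$ lists the populations needed to compare the classes in $S$.

Fix $i_0\in S$, and let $H_S$ have rows $M_i-M_{i_0}$ for $i\in S\setminus\{i_0\}$, where $M_i$ is row $i$ of $M$. Its nonzero columns are indexed by $\mathcal N(S)$. Its kernel $J_S$ is the subspace on which the classes of $S$ are tied. We also write $\phi_S(x)=\max_{i\in S}(Mx)_i$. The function $\phi_S(x)-(Mx)_{i_0}$ depends only on the coordinates in $\mathcal N(S)$.

**Lemma 4.2.** *Let $|S|\ge2$. Then $|\mathcal N(S)|\ge|S|$, so $1\le\kappa\le m-1$. For any $V\subset\mathcal N(S)$ and $j\in[m]$, the columns of $H_S$ indexed by $V\setminus\{j\}$ have rank at least $|V|-\kappa$.*

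*Proof.* The matrix $H_S$ has rank $|S|-1$ and annihilates $M^{-1}\mathbf 1=\mathcal A\,(1/q_i)_i$, whose entries are all positive. Each column is therefore a combination of the others. This gives $|\mathcal N(S)|\ge|S|$, and shows that the columns in $\mathcal N(S)\setminus\{j\}$ still have rank $|S|-1$. Passing to $V\setminus\{j\}$ deletes at most $|\mathcal N(S)|-|V|$ further columns. The remaining rank is at least $|S|-1-|\mathcal N(S)|+|V|\ge|V|-\kappa$. ∎

**Example 4.3 (Uniform Contamination).** Let $\mathcal A=(1-\tau)I+(\tau/m)\mathbf 1\mathbf 1^{\rm T}$ with $0<\tau<1$. Then $M_i=q_i(e_i-\tau\mathbf 1/m)/(1-\tau)$. If $q$ is uniform, $\mathcal N(S)=S$ for $|S|\ge2$, and $\kappa=1$. Otherwise $q_i\ne q_{i'}$ for some pair. Those two rows differ in every entry, so $\kappa=m-1$, however small $\tau$ is.

**Theorem 4.4 (Sharp Stability).** *For every $\mathcal A$ and $q$,*
$$c\,\epsilon^{1/\kappa}\le\omega(\epsilon)\le C\big(\epsilon\log(1/\epsilon)\big)^{1/\kappa}. \tag{4.2}$$
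*Both bounds are attained:*

*(a) If all entries of $\mathcal A$ are positive, then $\omega(\epsilon)\asymp\epsilon^{1/\kappa}$.*

*(b) Suppose $S$ attains the maximum in (4.1), and row $l$ of $\mathcal A$ equals $e_b$ for some $l\in\mathcal N(S)$ and $b\notin S$. Then $\omega(\epsilon)\asymp(\epsilon\log(1/\epsilon))^{1/\kappa}$.*

*The lower bounds hold for assays in which every class has at least half of its mass outside the supports of the others.*

**Key Remark 4.5.** We have $\kappa=m-1$ whenever two rows of $M$ differ in every entry, which is the generic situation. Each additional digit of accuracy in the pure error then requires $m-1$ additional digits in the impure errors. By Example 4.3, near-orthogonality of the populations does not improve this exponent.

### 4.2 Assays with Nearly Equal Impure Errors

We first show that a pure decision boundary responds to all of its populations jointly.

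**Lemma 4.6.** *If $|S|\ge2$ and $T=\mathcal N(S)$, then $\Delta_T^1\phi_S(u)\ne0$ for some $u\in\mathbb R^m$.*

*Proof.* On $\mathbb R^S$ let $g(y)=\max_iy_i$, $v_j=(M_{ij})_{i\in S}$, and $v_V=\sum_{j\in V}v_j$. The map $u\mapsto(Mu)_S$ is onto. It therefore suffices to show that
$$G(y)=\sum_{V\subset T}(-1)^{|V|+1}g(y+v_V)$$
is not identically zero.

No $v_j$ with $j\in T$ is a constant vector. We can thus choose $\theta\in\mathbb R^S$ with $\sum_i\theta_i=0$ and $\theta\cdot v_j\ne0$ for all $j\in T$. The set $V_0=\{j\in T:\theta\cdot v_j>0\}$ is the unique maximizer of $\theta\cdot v_V$. Hence $v_V-v_{V_0}$ is nonconstant for every $V\ne V_0$.

Near a nonconstant vector, $g$ ignores at least one coordinate. For small $\eta>0$, applying $\Delta_S^\eta$ at $y=-v_{V_0}$ therefore removes every term except $V_0$. That term gives $\pm\Delta_S^\eta g(0)=\pm\eta\ne0$. ∎

**Construction 4.7 (Parity Assays).** Fix $S,T\subset[m]$ with $|S|,|T|\ge2$, and fix $u\in\mathbb R^m$. Let $R$ be uniform on $[2,3]$. Put $Y_i=R$ for $i\in S$, and let the other $Y_i$ be uniform on $[1/2,1]$, independently. Then $Z=M^{-1}Y$ is uniform on a full-dimensional parallelepiped in $J_S$, and its coordinates lie in $[1/2,C]$.

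Independently of $Z$, let $V$ be a uniformly random subset of $T$ of odd size, and $V'$ one of even size. Set
$$X=Z+hu+h\mathbf 1_V,\qquad X'=Z+hu+h\mathbf 1_{V'} .$$
For any Borel function $f$ bounded on bounded sets,
$$\mathbb Ef(X)-\mathbb Ef(X')=2^{1-|T|}\,\mathbb E\,\Delta_T^hf(Z+hu).$$
In particular the means agree, and Lemma 3.3 supplies assays $\mathbf P,\mathbf P'$. Write $\beta=2^{1-|T|}\gamma$.

For bounded $x$ and small $h$, only classes in $S$ attain the maximum at $Z+hx$. Thus $\phi(Z+hx)=R+h\phi_S(x)$, and
$$\mathcal E^\star(\mathbf P',q)-\mathcal E^\star(\mathbf P,q)=\beta h\,\Delta_T^1\phi_S(u). \tag{4.3}$$
By (3.1), for every $\delta\in\Sigma$,
$$0\le\mathcal E^\star(\mathbf Q',\delta)-\mathcal E^\star(\mathbf Q,\delta)\le\beta\int_0^\infty\Pr(F_t)\,dt, \tag{4.4}$$
where $F_t$ is the event that $\delta_j(Z_j+hu_j)\le t<\delta_j(Z_j+hu_j+h)$ for all $j\in T$. Q.E.F.

*Proof of the lower bounds in Theorem 4.4.* Take $S$ maximizing (4.1), $T=\mathcal N(S)$, and $u$ from Lemma 4.6. By (4.3), the pure errors differ by $ch$.

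The space $J_S$ has dimension $m-|S|+1$ and contains $e_j$ for every $j\notin T$. Its projection to $\mathbb R^T$ therefore has dimension $|T|-|S|+1=\kappa$. Consequently, for any fixed bounded set $J_0\subset J_S$ and any cube $B\subset\mathbb R^T$ of side $h$,
$${\rm vol}_{J_S}\{z\in J_0:z_T\in B\}\le Ch^\kappa. \tag{4.5}$$
The event $F_t$ is empty if $t>C$ or if $\delta_j=0$ for some $j\in T$. Otherwise it confines $Z_T$ to such a cube. Hence (4.4) is at most $Ch^\kappa$, uniformly in $\delta$. Taking $h=c\epsilon^{1/\kappa}$ proves the lower bound in (4.2).

For (b), change the law of $Y_b$ to have density $1/(Ly)$ on $[\sqrt h,1]$, where $L=\frac12\log(1/h)$. Since $h=o(\sqrt h)$, the vectors $MX$ and $MX'$ remain nonnegative, and (4.3) and (4.4) still hold.

Now $Z_l=Y_b/q_b\ge\sqrt h$, and $Z$ has density at most $C/(Lz_l)$ on a fixed bounded subset of $J_S$. On $F_t$ we have $t\le Z_l+Ch\le2Z_l$. Equation (4.5) therefore gives
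$$\Pr(F_t)\le \frac{Ch^\kappa}{Lt}.$$

It remains to restrict the range of $t$. Column $i_0$ of $H_S\mathcal A$ is nonzero, so $\mathcal A_{ji_0}>0$ for some $j\in T$. For this $j$ we have $c\le Z_j\le C$, so $F_t$ is empty unless $c\delta_j\le t\le C\delta_j$. Integrating over this range bounds (4.4) by $Ch^\kappa/L$. We may thus take $h=c(\epsilon\log(1/\epsilon))^{1/\kappa}$. ∎

**Remark 4.8 (Confusion Matrices).** Recording the full confusion matrix of every optimal impure classifier does not restore linear stability when $\kappa\ge3$. Break ties by the smallest index, and consider the assays used for (4.2). An entry of the confusion matrix is $\int f(\mathbf Q)$, where
$$f(x)=x_l\,\mathbb I[\,j\text{ is the first maximizer of }\delta_ax_a\,].$$
Let $I$ be the set of indices that maximize $\delta_ax_a$ somewhere on the cube $Z+hu+[0,h]^T$. Then $\delta_a\ge c$ on $I$, and $Z_I$ lies within $Ch$ of the line spanned by $(1/\delta_a)_{a\in I}$.

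The difference $\Delta_T^hf(Z+hu)$ vanishes unless $T\subset I\cup\{l\}$. If $T\subset I$, then $Z_T$ is near a fixed line, which has probability $\mathcal O(h^{\kappa-1})$ by (4.5). If $T\setminus I=\{l\}$, the difference is $\mathcal O(h)$ and $Z_T$ is near a fixed plane, which has probability $\mathcal O(h^{\kappa-2})$. All confusion matrices thus agree to $\mathcal O(h^{\kappa-1})$, while the pure errors differ by $ch$.

### 4.3 Recovering the Pure Error

We now show that these examples are the worst possible.

*Proof of the upper bounds in Theorem 4.4.* Let the optimal impure errors of $\mathbf P$ and $\mathbf P'$ agree to within $\epsilon$. Define
$$\Lambda(f)=\iint_{s>0} f(s\mathbf Q(r))\,\frac{ds}{s^2}\,dr-\iint_{s>0} f(s\mathbf Q'(r))\,\frac{ds}{s^2}\,dr .$$

*Step 1: orthants.* For $T\ne\emptyset$ and $t\in(0,\infty)^T$, let
$$W_T(t)=\Lambda(\mathbb I[x_T\ge t])=\int\min_{j\in T}\frac{Q_j}{t_j}-\int\min_{j\in T}\frac{Q'_j}{t_j}.$$
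By inclusion–exclusion, a minimum is an alternating sum of maxima over nonempty subsets. Each such maximum is a multiple of some $g_\delta$, so $|W_T(t)|\le2^m\epsilon\sum_{j\in T}1/t_j$. Each of the two integrals is also at most $1/\max_jt_j$. Hence
$$|W_T(t)|\le C\sum_{j\in T}\min(1,\epsilon/t_j)\qquad\text{when }|t|\ge1. \tag{4.6}$$

*Step 2: smoothing.* Choose a smooth $\chi_0\ge0$ supported in $(1,2)$ with $\int\chi_0(s)\,ds/s=1$. Let $\chi(x)=\chi_0(\sum_jx_j)\chi_1(x)$. Here $\chi_1$ is smooth, compactly supported, and equal to one on
$$\{\mathcal Ap:\ p\ge0,\ 1\le|\mathcal Ap|\le2\}.$$
If $\mathcal A$ has positive entries, this compact set lies in the open positive orthant, and we choose $\chi_1$ to be supported there.

Integration in $s$ gives
$$\Lambda(\chi\phi)=\int\phi(\mathbf Q)-\int\phi(\mathbf Q'),\qquad|\Lambda(\chi f)|\le2m\sup|f| .$$
Let $\phi^h$ be a standard mollification of $\phi$ at radius $h\le1$. Since $\phi$ is Lipschitz, $|\phi-\phi^h|\le Ch$ and $|\partial_V\phi^h|\le Ch^{1-|V|}$ for $V\neq\emptyset$. The pure errors therefore differ by at most $Ch+|\Lambda(\chi\phi^h)|$.

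The function $\chi\phi^h$ vanishes at the origin. The fundamental theorem of calculus in each coordinate gives, for $x\ge0$,
$$(\chi\phi^h)(x)=\sum_{T\ne\emptyset}\int_{(0,\infty)^T}\partial_T(\chi\phi^h)(t,0)\,\mathbb I[x_T\ge t]\,dt,$$
where $(t,0)$ has zero coordinates outside $T$. The integrands are supported on $1\le|t|\le2$, where both integrals defining $W_T$ are at most $m$. Fubini's theorem thus yields
$$\Lambda(\chi\phi^h)=\sum_{T\ne\emptyset}\int\partial_T(\chi\phi^h)(t,0)\,W_T(t)\,dt. \tag{4.7}$$

*Step 3: slices.* Let $V\subset T$ and $j\in T$. We claim that, uniformly in $t_j\in[0,2]$,
$$\int_{[0,2]^{T\setminus\{j\}}}|\partial_V\phi^h(t,0)|\,dt_{T\setminus\{j\}}\le Ch^{1-\kappa}. \tag{4.8}$$
For $|V|\le1$ the integrand is bounded, and there is nothing to prove.

Suppose $|V|\ge2$ and $\partial_V\phi^h(x)\ne0$. Let $S$ be the set of classes that attain the maximum defining $\phi$ somewhere within distance $2h$ of $x$. Then $|H_Sx|\le Ch$, and $\phi=\phi_S$ on that ball. Up to a linear function, $\phi_S$ depends only on the coordinates in $\mathcal N(S)$. Hence $V\subset\mathcal N(S)$, which also forces $|S|\ge2$.

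Fix such an $S$ and all coordinates outside $V\setminus\{j\}$. By Lemma 4.2, the constraint $|H_Sx|\le Ch$ confines the remaining coordinates to a subset of $[0,2]^{V\setminus\{j\}}$ of volume at most $Ch^{|V|-\kappa}$. Multiplying by $Ch^{1-|V|}$, integrating the other coordinates in $T\setminus\{j\}$, and summing over $S$ proves (4.8).

*Step 4: conclusion.* Expand (4.7) by the Leibniz rule, and apply (4.6) and (4.8). This gives
$$|\Lambda(\chi\phi^h)|\le Ch^{1-\kappa}\int_0^2\min(1,\epsilon/t)\,dt\le Ch^{1-\kappa}\epsilon\ell,\qquad \ell=\log(1/\epsilon).$$
If $\mathcal A$ has positive entries, every coordinate is at least $c$ on the support of $\chi$, and we may take $\ell=1$. In either case, choose $h=(\epsilon\ell)^{1/\kappa}$. ∎

**Example 4.9 (One Pure Population).** Suppose, as with prepandemic samples, that $Q_1=P_1$. Let $m\geq 3$ and $Q_i=(1-\tau)P_i+(\tau/m)\sum_jP_j$ for $i\ge2$, with $0<\tau<1$. Then
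$$M_i=\frac{q_i(e_i-\tau a)}{1-\tau}\quad(i\ge2),\qquad a=\frac{(1-\tau,1,\dots,1)}{m-\tau}.$$
If $q_2\ne q_3$, part (b) applies with $S=\{2,3\}$ and $l=b=1$. Thus $\omega(\epsilon)\asymp(\epsilon\log(1/\epsilon))^{1/(m-1)}$.

**Example 4.10 (Pairs of Classes Do Not Suffice).** Let $\mathcal A$ be block diagonal with $n\ge3$ invertible $2\times2$ blocks having positive entries. A set $S$ meeting $k$ blocks has $|\mathcal N(S)|\le2k$ and $|S|\ge k$. Taking one class from each block gives $\kappa=n+1$. Pairs of classes contribute at most $3$ to (4.1), so the worst instability occurs where $n$ decision regions meet.

### 4.4 When the Isomorphism Survives

**Proposition 4.11.** *Let $m\ge3$. The following are equivalent:*

1. *$\kappa=1$.*
2. *$|\mathcal N(S)|=2$ for every pair $S$.*
3. *There are a permutation $\pi$, a vector $a$, and numbers $\lambda_i$, all positive or all negative, such that $(Mx)_i=a\cdot x+\lambda_ix_{\pi(i)}$ for all $i$ and $x$.*

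*In this case $\omega(\epsilon)\asymp\epsilon$.*

*If the $\lambda_i$ are positive, the pure error of every classifier is an increasing affine function of its impure error at one pseudoprevalence, after relabeling by $\pi$. For every other $(\mathcal A,q)$, including those with negative $\lambda_i$, the ranking of assays can be reversed: there are assays with*
$$\mathcal E^\star(\mathbf Q,\delta)\le\mathcal E^\star(\mathbf Q',\delta)\ \text{ for all }\delta,\qquad\text{but}\qquad \mathcal E^\star(\mathbf P,q)>\mathcal E^\star(\mathbf P',q).$$

*Proof.* Lemma 4.2 gives (1) ⇒ (2). Under (3), $\mathcal N(S)=\pi(S)$ for $|S|\ge2$, which gives (1).

Assume (2). Every column of $M$ is nonconstant, since $|\mathcal N([m])|\ge m$. A nonconstant column takes different values on at least $m-1$ pairs of rows, with equality only if all its entries but one agree. By (2), the total count over all columns is $m(m-1)$. So each column has exactly one exceptional entry.

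If row $i$ contains $n_i$ exceptional entries, then $n_i+n_{i'}=2$ for all pairs, and hence every $n_i=1$. This gives the formula in (3). Evaluating it at the positive vector $M^{-1}\mathbf 1$ shows that the $\lambda_i$ share a sign.

If the $\lambda_i$ are positive, then
$$\sum_iq_i\int_{D_i}P_i=a\cdot\mathbf 1+\sum_i\lambda_i\int_{D_i}Q_{\pi(i)} .$$
This is the affine relation, with $\delta_{\pi(i)}\propto\lambda_i$. If they are negative, $\phi(x)=a\cdot x-\min_i|\lambda_i|x_{\pi(i)}$, and the minimum is an alternating sum of weighted maxima. Both cases give $\omega(\epsilon)\le C\epsilon$, and (4.2) gives the reverse bound.

For the reversal, (4.3) and (4.4) show that it suffices to find $S,T,u$ with $\Delta_T^1\phi_S(u)<0$.

If the $\lambda_i$ are negative, take any triple $S$, with $T=\pi(S)$ and $u=0$. The difference is $-\min_{i\in S}|\lambda_i|$.

If (2) fails, some $w=M_i-M_{i'}$ has at least three nonzero entries. After exchanging $i$ and $i'$ if necessary, two entries $w_j,w_{j'}$ are positive. Take $S=\{i,i'\}$, $T=\{j,j'\}$, and $u$ with $w\cdot u=-\max(w_j,w_{j'})$. Since $\phi_S(x)=(Mx)_{i'}+\max(w\cdot x,0)$, the difference is $-\min(w_j,w_{j'})$. ∎

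### 4.5 Classification Revisited

We turn to Q.II. A family $\{U(\delta)\}_{\delta\in\Sigma}$ is **$\epsilon$-optimal** if each $U(\delta)$ has impure excess error at most $\epsilon$ at $\delta$. A **conversion rule** maps such a family, together with $\mathcal A$, $q$, and $\epsilon$, to one classifier. Let $\rho(\epsilon)$ be the infimum over rules of the worst-case pure excess error, the worst case being over assays and $\epsilon$-optimal families.

**Theorem 4.12.** *Let $m\ge3$. If $\kappa=1$, then $\rho(\epsilon)\le C\epsilon$. If $\kappa\ge2$, then $\rho(\epsilon)\asymp\sqrt\epsilon$.*

*Proof. Lower bound.* If $\kappa\ge2$, Proposition 4.11 gives $S=\{i,i'\}$ such that $w=M_i-M_{i'}$ has at least three nonzero entries. Take $Z\in J_S=w^\perp$ from Construction 4.7, an independent uniform sign $\xi$, and $v$ with $w\cdot v=1$. Apply Lemma 3.3 to
$$X=Z+\xi hv,\qquad X'=Z-\xi hv .$$
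On $[0,1]$, let $U(\delta)$ select the first index $j$ maximizing $\delta_jZ_j$. Elsewhere the assays agree, and we let $U(\delta)$ be optimal.

The selected index has $\delta_j\ge c$. It loses at most $Ch$, and only if $|\delta_jZ_j-\delta_lZ_l|\le Ch$ for some $l\ne j$. The form $\delta_jx_j-\delta_lx_l$ is not a multiple of $w$. By compactness, its norm on $w^\perp$ is bounded below. The event therefore has probability at most $Ch$, and the same family is $Ch^2$-optimal for both assays.

At each point of $[0,1]$, the best pure class is $i$ for one assay and $i'$ for the other, with margin $\gamma h$. The two pure excess errors of any classifier thus sum to at least $\gamma h$. Take $h=c\sqrt\epsilon$.

*Upper bound for $\kappa=1$.* When $\delta$ is supported on two indices, we may assume $U(\delta)$ uses only those two labels, since reassigning the others cannot increase its error.

We have $q_iP_i-q_{i'}P_{i'}=\lambda_iQ_{\pi(i)}-\lambda_{i'}Q_{\pi(i')}$. The classifier with weights proportional to $|\lambda_i|,|\lambda_{i'}|$ on $\pi(i),\pi(i')$ therefore guesses the sign of this difference. The integral of its absolute value over the wrong guesses is at most $C\epsilon$.

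Run a knockout tournament among the classes using these guesses. Pointwise, the winner falls short of $\max_iq_iP_i$ by at most the sum of the absolute differences in wrongly decided matches. Integration gives $C\epsilon$.

*General upper bound.* We adapt the probing method of Ref. [5]. Let $n=\lceil\epsilon^{-1/2}\rceil$. For $j\ne l$ and $\theta\in\{1/n,\dots,1\}$, use $\delta=(1-\theta)e_j+\theta e_l$. Let $\hat\eta_{jl}(r)$ be the fraction of these classifiers that select $j$.

Write $\eta=Q_j/(Q_j+Q_l)$. It is optimal to select $j$ when $\theta\le\eta$ and $l$ otherwise, and the opposite choice costs $(Q_j+Q_l)|\eta-\theta|$. All but two grid points are at least $1/n$ from $\eta$, so
$$|\hat\eta_{jl}-\eta|\le\frac3n+\sum_{\theta\text{ wrongly decided}}|\eta-\theta| .$$
It follows that $\int(Q_j+Q_l)|\hat\eta_{jl}-\eta|\le6/n+n\epsilon\le C\sqrt\epsilon$.

Put $d_{jl}(x)=x_j-\hat\eta_{jl}(r)(x_j+x_l)$ and $\|x\|_r=\sum_{j\ne l}|d_{jl}(x)|$. Then $\int\|\mathbf Q(r)\|_r\,dr\le C\sqrt\epsilon$. Let $\hat x(r)$ minimize $\|\cdot\|_r$ over $\Sigma$. This choice can be made measurable, because only finitely many seminorms occur. For $x=\mathbf Q/|\mathbf Q|$,
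$$x_j\hat x_l-\hat x_jx_l=d_{jl}(x)(\hat x_j+\hat x_l)-d_{jl}(\hat x)(x_j+x_l).$$
The left side sums over $l\ne j$ to $x_j-\hat x_j$. Hence $|x-\hat x|\le\|x\|_r+\|\hat x\|_r\le2\|x\|_r$. Selecting a class that maximizes $(M\hat x)_i$ has excess error at most $C\int|\mathbf Q|\,|x-\hat x|\le C\sqrt\epsilon$. ∎

## 5. Discussion

### 5.1 Relation to Previous Works

The correspondence between contaminated and pure binary problems also appears in Refs. [2, 3]. For several classes, the closest results known to us assume exact information. Patrone and Kearsley [4] recover density ratios and multiclass Bayes classifiers from exact prevalence-indexed families. The identity $\omega(0)=0$ is a form of the classical fact that a stable tail dependence function determines its spectral measure [6]. Hashorva [7] bounds distances between max-stable laws by distances between their spectral representations, which is the direction opposite to ours. We are not aware of an earlier determination of the modulus in Theorem 4.4 for $m\ge3$.

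Several ingredients are borrowed. The functional $\Lambda$ is a difference of exponent measures from extreme value theory [6]. Equation (4.7) is an integration by parts of Hlawka–Zaremba type [8]. Splitting a cube by parity is a standard way to match lower-order marginals. The square-root upper bound in Theorem 4.12 adapts Langford and Zadrozny [5]; our additions there are the matching example and the exact list of exceptions.

Proposition 4.11 also has qualitative precedents. Class rescaling handles only special multiclass cost matrices [9], and dominance in Bayes error at every prior need not extend to other decision problems [10]. The case of negative $\lambda_i$ includes complementary labels [11] at uniform prevalence. Bakshi and Maity [12] prove non-identifiability when the noise rates are unknown, whereas our obstruction persists when they are known.

### 5.2 Connection to Linear Algebra

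Linear independence guarantees that the impure errors determine the pure error. The exponent of that determination is set by $|\mathcal N(S)|-|S|$, a surplus of the kind found in Hall's marriage theorem.

With raw samples, one can avoid the instability by using the full matrix $M$ in the objective, as in loss correction [13]. Our results show that, outside the family in Proposition 4.11, no collection of pseudoprevalences is a linearly stable substitute for doing so.

### 5.3 Limitations and Open Questions

The lower bounds concern the information carried by pseudoprevalence-weighted errors and classifiers. They are not minimax bounds for arbitrary procedures with access to the samples.

Our constants depend on $(\mathcal A,q)$, and we have not described the transition as $\mathcal A$ approaches the identity together with $\epsilon\to0$. When $\kappa\ge2$, $\mathcal A$ has zero entries, and Theorem 4.4(b) does not apply, the exponent is determined but the logarithmic factor remains open.

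## References

1. P. N. Patrone, R. A. Binder, C. S. Forconi, A. M. Moormann, and A. J. Kearsley, *Analysis of diagnostics (Part II): Prevalence, linear independence, and unsupervised learning*, arXiv:2408.16035, 2024.
2. G. Blanchard, M. Flaska, G. Handy, S. Pozzi, and C. Scott, *Classification with asymmetric label noise: Consistency and maximal denoising*, Electron. J. Stat. 10, 2016.
3. A. K. Menon, B. van Rooyen, C. S. Ong, and R. C. Williamson, *Learning from corrupted binary labels via class-probability estimation*, ICML, 2015.
4. P. N. Patrone and A. J. Kearsley, *Probabilistic consistency in machine learning and its connection to uncertainty quantification*, arXiv:2507.21670, 2025.
5. J. Langford and B. Zadrozny, *Estimating class membership probabilities using classifier learners*, AISTATS, 2005.
6. L. de Haan and S. I. Resnick, *Limit theory for multivariate sample extremes*, Z. Wahrsch. Verw. Gebiete 40, 1977.
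7. E. Hashorva, *Kolmogorov and Wasserstein distances between max-stable distributions*, arXiv:2510.18094, 2025.
8. S. K. Zaremba, *Some applications of multidimensional integration by parts*, Ann. Polon. Math. 21, 1968.
9. Z.-H. Zhou and X.-Y. Liu, *On multi-class cost-sensitive learning*, Comput. Intell. 26, 2010.
10. M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith, *Measuring information leakage using generalized gain functions*, IEEE CSF, 2012.
11. T. Ishida, G. Niu, W. Hu, and M. Sugiyama, *Learning from complementary labels*, NeurIPS, 2017.
12. S. Bakshi and S. Maity, *Bayes classifier cannot be learned from noisy responses with unknown noise rates*, arXiv:2304.06574, 2023.
13. G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu, *Making deep neural networks robust to label noise: A loss correction approach*, CVPR, 2017.
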